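# Assortment Optimization Near a Markov Chain: The Price of Misspecification Is Θ(ε log²(1/ε))

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov chain choice model was proposed as a tractable stand-in for an unknown random utility model. We ask what such an approximation is worth to a seller who knows only that it exists. Suppose that the true choice probabilities are within relative error $\varepsilon$ of those of some Markov chain, and that neither the chain nor $\varepsilon$ is known. We give an algorithm that tests $O(n^2)$ assortments of the $n$ products and returns one whose revenue is within $O(\varepsilon\log^2(1/\varepsilon))$ of optimal, in units of the largest product revenue. The bound does not depend on the number of products, the length of substitution paths or any parameter of the chain. In contrast, the standard calibration of the model can lose almost all revenue for arbitrarily small $\varepsilon$. The rate is optimal, including both logarithms, among algorithms that use polynomially many observations. Random utility is essential: under the weaker assumption of regularity, avoiding a constant loss requires exponentially many assortments. We also obtain guarantees in total variation distance for mixed logit models, under a cardinality constraint, and for network revenue management.

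*Key words:* choice modeling; assortment optimization; Markov chain; model misspecification

## 1. Introduction

A seller who chooses an assortment must anticipate how customers substitute among products. Random utility models describe substitution in great generality, but the resulting optimization problem is hard even to approximate (Aouad et al. 2018). Blanchet, Gallego and Goyal (2016) proposed to replace the unknown model by a Markov chain, for which an optimal assortment is easy to compute. Their aim was a method that remains reliable when the choice model is misspecified.

Their guarantee concerns one particular chain, calibrated from the full assortment and the $n$ assortments that omit one product. It deteriorates on small offer sets, and they ask whether recalibrating on other assortments can help. Behind this lies a more basic question. *If some Markov chain approximates the true model well, can the seller find a nearly optimal assortment?*

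There are reasons to expect a negative answer. Transition probabilities are obtained by subtracting two choice probabilities and dividing by a market share that may be of order $1/n$. A small error in choice probabilities can therefore make a transition probability meaningless, and a customer may make many transitions. Even for a linear objective, uniform misspecification is in general amplified by about the square root of the dimension (Du et al. 2020, Lattimore et al. 2020).

### 1.1. Our Contributions

We show that the answer is positive, with no dependence on the dimension, and we determine the exact order of the loss. Throughout, the largest product revenue is scaled to one.

**A Recalibration Algorithm.** Our *clock algorithm* grows an assortment from the empty set. After each addition it measures, for every remaining product, the fraction of that product's sales that would be new sales. Products accumulate credit at these rates and enter when the credit covers their discount from the largest revenue. For every regular choice model, the loss is at most twice the *Markov defect*, the largest violation of an identity that all Markov chains satisfy (Theorem 3.1).

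**A Dimension-Free Bound.** Our main result is that a random utility model within relative error $\varepsilon$ of any Markov chain has defect $O(\varepsilon\log^2(1/\varepsilon))$ (Theorem 4.1). Hence, for every revenue vector, the algorithm earns at least
$$\mathsf{OPT}-16\,\varepsilon\,\big(\lceil\log_4(1/\varepsilon)\rceil+1\big)^2 .$$
The algorithm needs no knowledge of $\varepsilon$, and it can be run on polynomially many observed purchases. The chain may have zero arrival probabilities and arbitrarily small exit probabilities. For mixed logit models with no-purchase probabilities bounded away from zero, the same rate holds with total variation distance in place of relative error (Theorem 4.2).

**Matching Lower Bounds.** Every algorithm with polynomially many observations loses $\Omega(\varepsilon\log^2(1/\varepsilon))$ on some such model, whatever its running time (Theorem 4.3). If the true model is regular but need not be a random utility model, an absolute constant is lost unless $\exp(\Omega(\varepsilon^2n))$ assortments are tested (Theorem 4.4). The robustness of the Markov chain approximation thus comes from the fact that customers rank products.

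**Constrained Problems.** Under a cardinality constraint we obtain half of the optimum, up to an additive loss of the same order. The same additive loss applies to the choice-based linear program of network revenue management (Section 5).

### 1.2. Related Work

The model appears in Zhang and Cooper (2005) and was developed by Blanchet et al. (2016). Berbeglia (2016) shows that it is a random utility model. Feldman and Topaloglu (2017) study revenue management under it, and Désir et al. (2020) and Udwani (2021) give approximation algorithms for constrained assortments.

Identification and learning are studied by Gupta and Hsu (2017), Li et al. (2025) and Akcay et al. (2026), with guarantees for data generated by a Markov chain. Désir et al. (2024) optimize against uncertain parameters within the Markov class. Yu et al. (2026) compare experimental designs under misspecification numerically. We know of no earlier dimension-free guarantee in terms of the distance from the true model to the whole Markov class.

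The closest algorithms are the externality adjustment method of Désir et al. (2020), the greedy construction of the revenue frontier by Ma (2019), and the greedy heuristics of Gallego and Lu (2021). The last of these can be run on any choice model and are optimal for Markov chains. On an exact Markov chain, our algorithm is a continuous-time form of Ma's procedure, and the quantity $V$ in Section 3 is his expected virtual surplus. It is also related to the representation of optimal stopping problems by Bank and El Karoui (2004). Our contribution is the analysis outside the Markov class. The rates that we measure are diversion ratios to the outside good (Conlon and Mortimer 2021). Gupta and Hsu (2017) use such ratios to recover absorption probabilities.

The proofs use two classical ideas. One is Kac's moment formula (see Fitzsimmons and Pitman 1999). The other is Chebyshev approximation of inclusion–exclusion, due to Linial and Nisan (1990); related polynomial methods are applied to random utility models by Chierichetti et al. (2024). Our lower bounds hide a random set by concentration, as in work on approximately modular and submodular functions (Chierichetti et al. 2015, Horel and Singer 2016). Theorem 4.4 is a direct adaptation of that method. Theorem 4.3 requires a new construction, because the hiding must be done by a distribution over rankings.

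**Outline.** Section 2 gives the model. Section 3 presents the algorithm and bounds its loss by the defect. Section 4 contains the main upper and lower bounds, and Section 5 treats constraints.

## 2. Nearly Markovian Choice Models

Let $\mathcal N=\{1,\dots,n\}$ be the set of products and let $0$ denote no purchase. We write $S+i$ for $S\cup\{i\}$. A choice model gives, for each $S\subseteq\mathcal N$, a distribution $\pi(\cdot,S)$ on $S+0$. Product revenues satisfy $r_j\le1$ and may be negative. Put
$$P(S)=\sum_{j\in S}\pi(j,S),\qquad R(S)=\sum_{j\in S}r_j\,\pi(j,S),\qquad \mathsf{OPT}=\max_S R(S).$$
The *loss* of $S$ is $\mathsf{OPT}-R(S)$.

A model is *regular* if $\pi(j,U)\le\pi(j,S)$ whenever $S\subseteq U$ and $j\in S+0$. It is a *random utility model* if the customer has a random ordered list $L$ of distinct products and buys the first offered product on it, if there is one. Random utility models are regular.

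A *Markov chain model* is given by an initial distribution and a transition matrix on $\mathcal N+0$, with absorption at $0$ almost surely. The customer stops at the first visit to $S+0$. This is a random utility model whose list consists of the visited products in order of first visit. We allow self-loops, which can be removed without changing choice probabilities.

### 2.1. Approximation Error and Data

**Definition 2.1.** A choice model $\pi$ is *$\varepsilon$-Markov* if there is a Markov chain model $\hat\pi$ such that
$$|\pi(j,S)-\hat\pi(j,S)|\le\varepsilon\Big(\hat\pi(j,S)+\frac1n\Big)\qquad\text{for all } j\in S\subseteq\mathcal N. \tag{2.1}$$

Relative error is the measure used by Blanchet et al. (2016). The term $1/n$ weakens the requirement, so that very small probabilities need not be accurate in relative terms. Our lower bounds hold without this term. Summing (2.1) gives
$$\sum_{j\in S}|\pi(j,S)-\hat\pi(j,S)|\le2\varepsilon. \tag{2.2}$$
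Quantities with a hat always refer to the chain.

An algorithm knows the revenues and learns about $\pi$ by choosing assortments adaptively. A *query of accuracy $\zeta$* at $S$ returns every $\pi(j,S)$, $j\in S+0$, to within $\zeta$. An *observation* at $S$ returns one independent sample from $\pi(\cdot,S)$. The algorithm has no access to $\hat\pi$.

### 2.2. An Example

The existence of an accurate chain does not make the standard calibration accurate. Let $0<\varepsilon\le1/4$, and take three products with revenues $(2\varepsilon,\varepsilon,1)$. The lists $(1,2,3)$, $(3)$ and $(2)$ have probabilities $1-\varepsilon-\varepsilon^2$, $\varepsilon$ and $\varepsilon^2$.

Consider the chain with the same first choices and transitions $1\to2\to3\to0$. The only product probability that it changes is that of product 3, by at most $\varepsilon^2$. Since $\hat\pi(3,S)\ge\varepsilon$ whenever $3\in S$, the model is $\varepsilon$-Markov.

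Calibration on $\mathcal N$ and the sets $\mathcal N\setminus\{i\}$ sees only first and second choices, and gives $1\to2\to0$ and $3\to0$. The unique optimal assortment for this chain is $\mathcal N$. However, $R(\mathcal N)\le3\varepsilon$, whereas $R(\{3\})=1-\varepsilon^2$. Recalibrating around the computed assortment returns the same chain. We will therefore start from the empty set and measure the effect of adding products.

## 3. The Clock Algorithm and the Markov Defect

Let $\pi$ be regular. For $i\notin S$ define
$$q_i(S)=\pi(i,S+i),\qquad m_i(S)=P(S+i)-P(S),\qquad \theta_i(S)=\frac{m_i(S)}{q_i(S)}.$$
Set $\theta_i(S)=0$ if $q_i(S)=0$ or $i\in S$. Regularity gives $0\le m_i\le q_i$, so $\theta_i\in[0,1]$ and $m_i=\theta_iq_i$. The number $\theta_i(S)$ is the fraction of the sales of $i$ that are not taken from $S$.

If these fractions did not depend on which other products are added together with $i$, they would predict the gain in sales from any enlargement of $S$. The *Markov defect* is the largest error of this prediction:
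$$\Delta(\pi)=\max_{S\subseteq U\subseteq\mathcal N}\Big|\sum_{i\in U}\pi(i,U)\,\theta_i(S)-\big(P(U)-P(S)\big)\Big|. \tag{3.1}$$

**Lemma 3.1.** *Every Markov chain model has defect zero.*

*Proof.* Let $p_i$ be the probability that the chain started at $i\notin S$ never visits $S$. The strong Markov property gives $m_i(S)=q_i(S)p_i$ and $P(U)-P(S)=\sum_{i\in U\setminus S}\pi(i,U)p_i$. If $\pi(i,U)>0$, then $q_i(S)>0$, and so $\theta_i(S)=p_i$. ∎

The algorithm runs a clock from time 0 to time 1. Product $i$ earns credit at rate $\theta_i(S)$, where $S$ is the current assortment, and enters when its credit reaches $1-r_i$.

**Algorithm 1 (clock algorithm).** Set $S=\emptyset$, $t=0$ and $c_i=0$ for all $i$. While $S\ne\mathcal N$, repeat the following steps.

1. For each $i\notin S$, query $S+i$ and compute $\theta_i(S)$.
2. For each $i\notin S$, let $w_i=\inf\{w\ge0: c_i+w\,\theta_i(S)\ge1-r_i\}$, with $\inf\emptyset=\infty$. Choose $j$ with the smallest $w_j$.
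3. If $t+w_j\ge1$, stop. Otherwise add $w_j\theta_i(S)$ to each $c_i$, add $w_j$ to $t$, and add $j$ to $S$.

Return the final set $S^{\rm out}$.

The algorithm uses at most $n(n+1)/2$ queries and $O(n^2)$ arithmetic operations. With inexact answers $\tilde q_i$ and $\tilde m_i$, it uses a rate $\tilde\theta_i$ that minimizes $|\theta\tilde q_i-\tilde m_i|$ over $\theta\in[0,1]$.

**Theorem 3.1.** *For every regular model, Algorithm 1 with queries of accuracy $\zeta\ge0$ has loss at most $2\Delta(\pi)+12n\zeta$.*

*Proof.* First let $\zeta=0$, and write $\Delta=\Delta(\pi)$. Let $S_t$ be the assortment at time $t\in[0,1]$, and put $V=\int_0^1P(S_t)\,dt$. A product earns no credit after it enters, so
$$\int_0^1\theta_i(S_t)\,dt\le1-r_i\quad\text{for all }i,\qquad\text{with equality for }i\in S^{\rm out}.$$
Therefore every assortment $T$ satisfies
$$R(T)\le\int_0^1\Big(P(T)-\sum_{i\in T}\pi(i,T)\,\theta_i(S_t)\Big)dt, \tag{3.2}$$
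with equality for $T=S^{\rm out}$. Since $S_t\subseteq S^{\rm out}$, definition (3.1) gives $R(S^{\rm out})\ge V-\Delta$.

For a general $T$, put $U=T\cup S_t$. The rates are nonnegative and vanish on $S_t$. By regularity and (3.1),
$$\sum_{i\in T}\pi(i,T)\theta_i(S_t)\ge\sum_{i\in U}\pi(i,U)\theta_i(S_t)\ge P(U)-P(S_t)-\Delta\ge P(T)-P(S_t)-\Delta. \tag{3.3}$$
Thus $R(T)\le V+\Delta$, and the loss is at most $2\Delta$.

For $\zeta>0$, the errors in $q_i$ and $m_i$ are at most $\zeta$ and $2\zeta$. The true rate satisfies $|\theta_i\tilde q_i-\tilde m_i|\le3\zeta$, and hence so does $\tilde\theta_i$. It follows that $q_i|\tilde\theta_i-\theta_i|=|\tilde\theta_iq_i-m_i|\le6\zeta$. Since $\pi(i,U)\le q_i(S)$ for $i\in U\setminus S$, using $\tilde\theta$ changes the sum in (3.1) by at most $6n\zeta$. The same argument applies with $\Delta+6n\zeta$ in place of $\Delta$. ∎

By Hoeffding's inequality, $O(n^4\eta^{-2}\log(n/\kappa))$ observations suffice to make the term $12n\zeta$ at most $\eta$ with probability $1-\kappa$.

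## 4. General Random Utility Models

### 4.1. Bounds on the Markov Defect

**Theorem 4.1.** *Let $\pi$ be an $\varepsilon$-Markov random utility model, where $0<\varepsilon<1$, and let $d=\lceil\log_4(1/\varepsilon)\rceil$. Then*
$$\Delta(\pi)\le8(d+1)^2\varepsilon .$$
*Consequently, for every revenue vector, Algorithm 1 with queries of accuracy $\zeta$ satisfies*
$$R(S^{\rm out})\ge\mathsf{OPT}-16(d+1)^2\varepsilon-12n\zeta .$$

An estimate product by product gives only $|m_i-\hat m_i|\le4\varepsilon$, which leads to a bound of order $n\varepsilon$. We instead write a weighted sum of the $m_i$ as the derivative of a function of one variable. The two models nearly agree on the values of this function. We must show that these values determine its derivative.

Fix $S$ and weights $y_i\in[0,1]$ for $i\notin S$. For $t\in[0,1]$, let the random set $A_t$ contain each $i\notin S$ independently with probability $ty_i$. Define
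$$\varphi(t)=\mathbb E\,P(S\cup A_t),\qquad \psi(t)=\mathbb E\sum_{i\in A_t}\pi(i,S\cup A_t).$$
Let $B$ be the set of products on the list $L$ that precede every product of $S$ on it. In particular, $B=L$ if $L\cap S=\emptyset$. Write
$$e_p(B)=\sum_{J\subseteq B,\,|J|=p}\ \prod_{i\in J}y_i .$$

**Lemma 4.1.** *For every integer $d\ge1$ there is a linear functional $\mathcal D$ on functions on $[0,1]$, depending only on $d$, such that $|\mathcal Df|\le2d^2\sup|f|$ and the following holds. For every random utility model, every $S$ and every $y$,*
$$\varphi'(0)=\sum_iy_im_i(S),\qquad\psi'(0)=\sum_iy_iq_i(S),$$
$$0\le\varphi'(0)-\mathcal D\varphi\le\psi'(0)-\mathcal D\psi\le4d\,4^{-d}\;\mathbb E\,e_{d+1}(B). \tag{4.1}$$

The middle inequality in (4.1) is the key use of random utility. We have no control over high moments of the true list. But we can control $\psi'(0)$, which is a sum of choice probabilities and involves no differences. The inequality transfers this control to $\varphi'(0)$.

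For the chain, we can bound all moments for exactly the weights that appear in the defect.

**Lemma 4.2.** *Let $\hat\pi$ be a Markov chain model and let $S\subseteq U$. Put $y_i=\hat\pi(i,U)/\hat q_i(S)$ if $i\in U\setminus S$ and $\hat q_i(S)>0$, and put $y_i=0$ otherwise. Then $y_i\in[0,1]$, and $y_i\hat q_i(S)=\hat\pi(i,U)$ for all $i\in U\setminus S$. Moreover, $\hat{\mathbb E}\,e_p(B)\le1$ for all $p\ge1$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 4.1.* Fix $S\subseteq U$, let $\hat\pi$ satisfy (2.1), and take $y$ from Lemma 4.2. We omit the argument $S$ from $q_i,m_i,\theta_i$, and all sums are over $U\setminus S$. By Lemma 3.1, $\sum y_i\hat m_i=\hat P(U)-\hat P(S)$. Hence
$$\begin{aligned}
\sum\pi(i,U)\theta_i-\big(P(U)-P(S)\big)={}&\sum\big(\pi(i,U)-\hat\pi(i,U)\big)\theta_i+\sum y_i\theta_i(\hat q_i-q_i)\\
&+\sum y_i(m_i-\hat m_i)+\big(\hat P(U)-P(U)\big)-\big(\hat P(S)-P(S)\big).
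\end{aligned} \tag{4.2}$$
The first, fourth and fifth terms on the right are each at most $2\varepsilon$ in absolute value, by (2.2). So is the second, because
$$\sum y_i|q_i-\hat q_i|\le\varepsilon\sum\Big(\hat\pi(i,U)+\frac1n\Big)\le2\varepsilon. \tag{4.3}$$

The third term equals $\varphi'(0)-\hat\varphi'(0)$. By (2.2), both $|\varphi-\hat\varphi|$ and $|\psi-\hat\psi|$ are at most $2\varepsilon$ on $[0,1]$. Thus
$$|\mathcal D\varphi-\mathcal D\hat\varphi|\le4d^2\varepsilon,\qquad|\mathcal D\psi-\mathcal D\hat\psi|\le4d^2\varepsilon. \tag{4.4}$$
For the chain, Lemmas 4.1 and 4.2 and the bound $4^{-d}\le\varepsilon$ give
$$0\le\hat\varphi'(0)-\mathcal D\hat\varphi\le\hat\psi'(0)-\mathcal D\hat\psi\le4d\varepsilon .$$
By (4.3), $|\psi'(0)-\hat\psi'(0)|\le2\varepsilon$. Applying the first two inequalities of (4.1) to the true model and using (4.4), we obtain
$$0\le\varphi'(0)-\mathcal D\varphi\le\psi'(0)-\mathcal D\psi\le(4d+2+4d^2)\varepsilon .$$
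The differentiation errors for $\varphi$ and $\hat\varphi$ therefore lie in the same interval $[0,(4d^2+4d+2)\varepsilon]$. With (4.4), this gives
$$|\varphi'(0)-\hat\varphi'(0)|\le(8d^2+4d+2)\varepsilon .$$
Adding the five terms of (4.2) yields $\Delta(\pi)\le(8d^2+4d+10)\varepsilon\le8(d+1)^2\varepsilon$. The revenue bound follows from Theorem 3.1. ∎

With purely relative error, the guarantee can be stated as a fraction of the optimum.

**Corollary 4.1.** *Suppose that a random utility model satisfies (2.1) without the term $1/n$, with $0<\varepsilon\le1/2$, and that all revenues lie in $[r_{\min},1]$ with $r_{\min}>0$. With exact queries,*
$$R(S^{\rm out})\ge\Big(1-\frac{32(d+1)^2\varepsilon}{r_{\min}}\Big)\mathsf{OPT}.$$

*Proof.* Let $p=\max\{P(\mathcal N),\hat P(\mathcal N)\}\le2P(\mathcal N)$. We may assume $p>0$. Divide all product probabilities in both models by $p$, adjusting the probability of the empty list. This preserves both model classes, the relative error and the run of the algorithm. By Theorem 4.1, the original loss is at most $16(d+1)^2\varepsilon p$. Finally, $\mathsf{OPT}\ge r_{\min}P(\mathcal N)$. ∎

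If the true lists are not too long, closeness in total variation suffices.

**Theorem 4.2.** *Let $\pi$ be a random utility model with $\mathbb E\binom{|L|}{p}\le\ell^{\,p}$ for all $p\ge1$, where $\ell\ge1$. Suppose that some Markov chain model satisfies $\sum_{j\in S}|\pi(j,S)-\hat\pi(j,S)|\le\delta$ for all $S$, where $0<\delta<1$. Then, with $d=\lceil\log_4(1/\delta)\rceil$,*
$$\Delta(\pi)\le4(d+1)^2\ell\,\delta .$$

*Proof.* Take $y$ as before and let $0\le y'\le y$. Apply Lemma 4.1 with weights $y'/\ell$. In both models the expectation of $e_{d+1}(B)$ is at most one: for $\pi$ by assumption, and for $\hat\pi$ by Lemma 4.2 and monotonicity in the weights. All differentiation errors thus lie in $[0,4d\delta]$, and so
$$\Big|\sum y_i'(q_i-\hat q_i)\Big|\le\ell(2d^2+4d)\delta,\qquad \Big|\sum y_i'(m_i-\hat m_i)\Big|\le\ell(2d^2+4d)\delta .$$
Use $y'_i=y_i\theta_i$ for the second term of (4.2) and $y'=y$ for the third. The other three terms are each at most $\delta$ in absolute value. The total is at most $4(d+1)^2\ell\delta$. ∎

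The moment condition holds if every list has length at most $\ell$. It also holds, with $\ell=1/(1-\alpha)$, for every mixture of multinomial logit models in which each segment buys from $\mathcal N$ with probability at most $\alpha<1$. Indeed, a logit list is generated by independent draws until $0$ appears. The number $G$ of earlier draws is geometric, and $\mathbb E\binom Gp\le(\alpha/(1-\alpha))^p$.

### 4.2. A Tight Example

The factor $\log^2(1/\varepsilon)$ arose from differentiating a Chebyshev interpolant at an endpoint. No algorithm with polynomially many observations can avoid it.

**Theorem 4.3.** *For every integer $K\ge1$ there are $c_K,\varepsilon_K>0$ with the following property. Let $0<\varepsilon\le\varepsilon_K$ and let $n$ be sufficiently large in terms of $K$ and $\varepsilon$. Every randomized algorithm that uses at most $n^K$ observations, or at most $n^K$ queries of accuracy $n^{-K}$, has expected loss at least*
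$$c_K\,\varepsilon\log^2(1/\varepsilon)$$
*on some $\varepsilon$-Markov random utility model with revenues in $\{1/2,1\}$.*

The idea is to take a chain in which a hidden set of products yields an extra revenue of order $\varepsilon d^2$. We then perturb the customers' stopping rule so that this gain vanishes to high order on assortments that contain little of the hidden set.

*Proof.* **Step 1: a polynomial.** Put
$$a=4K+1,\qquad d=\Big\lfloor\frac{\log_{12}(1/\varepsilon)}{2(a+1)}\Big\rfloor,\qquad\beta=\frac{\varepsilon d^2}{24(a+1)} .$$
Choose $\varepsilon_K$ so that $d^2\ge8(a+1)$ and $\beta\le\sqrt\varepsilon/4$ for all $\varepsilon\le\varepsilon_K$. Let $T_d$ be the Chebyshev polynomial of degree $d$, and define the polynomial
$$\chi(t)=1-\frac{1-T_d(1-2t)}{2d^2t}.$$
For $t=\sin^2x$ we have $1-\chi(t)=\sin^2(dx)/(d^2\sin^2x)$. Hence $\chi(0)=0$, and on $[0,1]$,
$$0\le\chi(t)\le1,\qquad t(1-\chi(t))\le d^{-2}. \tag{4.5}$$

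Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a polynomial. The coefficients of $T_d(1-2t)$ alternate in sign, so $\|\chi\|\le T_d(3)\le6^d$. In particular, $\chi(t)\le6^dt$ on $[0,1]$. Define
$$Q(x,\xi)=-\beta\,(\xi-x)\,\chi(\xi-x)^a\,\frac{\chi(\xi)}{\xi}=\sum_{l,p}b_{lp}\,x^l\xi^p .$$
This is a polynomial because $\chi(0)=0$. Since $\|\chi(\xi-x)\|\le12^d$, we have $\|Q\|\le2\beta\cdot12^{d(a+1)}\le1/2$.

For a word $W$ in the letters $+$ and $*$, let $g(W)$ be the sum of $b_{lp}$ over all $(l,p)$ such that $W$ begins with $l$ plus signs followed by $p$ stars. Then $|g(W)|\le1/2$.

**Step 2: the true model.** Let $k=\lfloor\sqrt{n-1}\rfloor$. There is one premium product $h$ with revenue 1, and there are $k^2$ ordinary products with revenue $1/2$. Any remaining products have revenue $1/2$ and appear on no list. Choose disjoint sets $A_h$ and $A_0$ of $k$ ordinary products each, uniformly at random.

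Half of the customers have the list $(h)$. The others are *browsers*. A browser draws independent symbols with probabilities proportional to the following weights: $1/k$ for each ordinary product, 1 for a marker $*$, and 1 for each of two gates, labeled $h$ and $0$. A *round* consists of the draws up to and including the next gate.

If a round ends at gate $z\in\{h,0\}$, form a word $W$ by keeping only the markers and the products of $A_z$ drawn in this round, and writing $+$ for each such product. The browser exits through $z$ with probability $1/2+g(W)$, and otherwise starts a new round. Her list consists of the ordinary products drawn, in order of first appearance, followed by $h$ if she exits through $h$.

Fix an assortment $S$ with $\nu k$ ordinary products. For $z\in\{h,0\}$ put
$$u_z=\frac{|S\cap A_z|}{k},\qquad\xi_z=\frac1{4+\nu-u_z},\qquad x_z=(1-u_z)\xi_z,\qquad v_z=u_z\xi_z ,$$
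$$Q_z=Q(x_z,\xi_z)=-\beta u_z\,\chi(v_z)^a\chi(\xi_z)\in[-\beta,0]. \tag{4.6}$$

To analyze exits through $z$, ignore the unoffered products outside $A_z$. The remaining symbols have total weight $1/\xi_z$. Thus a round contains no offered product, ends at gate $z$, and has a word beginning with $l$ plus signs and $p$ stars with probability $x_z^l\xi_z^p/(2+\nu)$. Summing over $(l,p)$, a round contains no offered product and ends with an exit through $z$ with probability $(1/2+Q_z)/(2+\nu)$. For each offered ordinary product $j$, the probability that $j$ is the first offered product of a round is $1/(k(2+\nu))$.

Rounds are independent, and the case $S=\emptyset$ shows that a browser exits almost surely. So we have defined a random utility model, and
$$\pi(j,S)=\frac1{2k\Lambda},\qquad\pi(h,S)=\frac12+\frac{1/2+Q_h}{2\Lambda},\qquad\Lambda=1+\nu+Q_h+Q_0, \tag{4.7}$$
for ordinary $j\in S$ and for $h\in S$, respectively.

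**Step 3: the approximating chain.** A *fresh draw* selects a state with probability proportional to $1/k$ for each ordinary product and $1/2-\beta$ for each of $h$ and $0$. The chain starts at $h$ with probability $1/2$, and otherwise with a fresh draw. From a product of $A_z$ it moves to $z$ with probability $\beta$, and otherwise makes a fresh draw. From any other ordinary product it makes a fresh draw. From $h$ it moves to $0$.

The weight with which a fresh draw leads to $z$, directly or through an unoffered product of $A_z$, is $1/2-\beta+\beta(1-u_z)=1/2-\beta u_z$. Hence $\hat\pi$ is given by (4.7) with $Q_z$ replaced by $\hat Q_z=-\beta u_z$. By (4.5), (4.6) and $v_z\le\xi_z$,
$$0\le Q_z-\hat Q_z\le\frac{\beta}{\xi_z}\Big(a\,v_z\big(1-\chi(v_z)\big)+\xi_z\big(1-\chi(\xi_z)\big)\Big)\le\frac{\beta(a+1)}{d^2\xi_z}\le\frac{(4+\nu)\varepsilon}{24}. \tag{4.8}$$

Since $\beta\le1/4$, we have $\Lambda\ge1/2+\nu\ge(4+\nu)/8$. Therefore $|Q_z-\hat Q_z|/\Lambda\le\varepsilon/3$ and $|\hat\Lambda/\Lambda-1|\le2\varepsilon/3$. The relative error for an ordinary product is thus at most $2\varepsilon/3$. For the premium product, using $1/2+\hat Q_h\le\hat\Lambda$,
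$$|\pi(h,S)-\hat\pi(h,S)|\le\frac12\Big(\frac\varepsilon3+\frac{2\varepsilon}3\Big)\le\varepsilon\,\hat\pi(h,S).$$
So $\pi$ is $\varepsilon$-Markov for every choice of the hidden sets.

**Step 4: revenues.** If $h\notin S$, then $R(S)\le1/4$. If $h\in S$, then (4.7) gives
$$R(S)=\frac34+\frac{Q_h-Q_0}{4\Lambda}. \tag{4.9}$$
For $S=A_0+h$ we have $Q_h=0$, $u_0=1$, $\xi_0=1/4$ and $\Lambda\le2$. By (4.8), $Q_0\le-\beta+4\beta(a+1)/d^2\le-\beta/2$. Hence $\mathsf{OPT}\ge3/4+\beta/16$.

**Step 5: the sets stay hidden.** Call $S$ *typical* if $|S\cap A_z|\le6\nu+\sqrt k$ for both values of $z$. For a fixed $S$, the variable $|S\cap A_z|$ is hypergeometric with mean $\nu$. The Chernoff bound $\Pr(X\ge s)\le2^{-s}$ for $s\ge6\,\mathbb EX$ also holds for sampling without replacement (Hoeffding 1963). So $S$ is typical with probability at least $1-2^{1-\sqrt k}$.

For a typical $S$ we have $v_z\le7/\sqrt k$, and (4.6) gives
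$$|Q_z|\le\eta_n:=\big(7\cdot6^d/\sqrt k\big)^a=o(n^{-K}),$$
where $\varepsilon$ and $K$ are fixed and $n\to\infty$. Let $\pi^\circ$ be the model (4.7) with $Q_h=Q_0=0$, which does not depend on the hidden sets. On a typical $S$, the distributions $\pi(\cdot,S)$ and $\pi^\circ(\cdot,S)$ are within $O(\eta_n)$ in total variation. Also, $R(S)\le3/4+\eta_n$ by (4.9).

Run the algorithm on $\pi^\circ$. The assortments that it tests and returns are independent of the hidden sets, so with probability $1-o(1)$ they are all typical. On typical sets, the exact answers of $\pi^\circ$ are valid answers of accuracy $n^{-K}$ for $\pi$. In the case of observations, the two runs can be coupled so that they first differ at a typical set with probability $O(n^K\eta_n)=o(1)$.

In either case, the run on $\pi$ returns a typical set with probability $1-o(1)$. For large $n$, its expected loss, averaged over the hidden sets, is at least $\beta/32$. Some choice of the hidden sets attains this average, and $\beta=\Theta(K^{-3}\varepsilon\log^2(1/\varepsilon))$. ∎

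With $n^5$ observations, the sampling loss in Theorem 4.1 tends to zero. Thus, for every fixed $K\ge5$, all small $\varepsilon$ and all sufficiently large $n$, the minimax loss with $n^K$ observations is $\Theta(\varepsilon\log^2(1/\varepsilon))$.

### 4.3. Regular Choice Models

Theorem 3.1 uses only regularity, as do other general guarantees for assortment optimization (Berbeglia and Joret 2020). Theorem 4.1 cannot be extended in this way, by any algorithm.

**Theorem 4.4.** *Let $0<\varepsilon\le1/4$ and $n=M+1$ with $M$ even. Every randomized algorithm that makes at most $\frac14e^{\varepsilon^2M/2}-1$ exact queries has expected loss at least $1/32$ on some regular $\varepsilon$-Markov model.*

*Proof.* Take a premium product $h$ with revenue 1 and $M$ ordinary products with revenue $1/2$. Give the ordinary products uniformly random signs $s_j=\pm1$ subject to $\sum_js_j=0$. Let $o(S)$ be the number of ordinary products in $S$, and let $s(S)$ be the sum of their signs. Put
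$$\sigma(S)=\operatorname{sign}(s(S))\max\{|s(S)|-\varepsilon M,\,0\},$$
and define, for offered products,
$$\pi(j,S)=\frac1{2M}\quad(j\ne h),\qquad\pi(h,S)=\frac34-\frac{o(S)+\sigma(S)}{4M}.$$

If $h\in S$, then $\pi(0,S)=1/4-(o(S)-\sigma(S))/(4M)$. Adding an ordinary product increases $o$ by one and changes $\sigma$ by at most one. So $\pi(h,S)$ and $\pi(0,S)$ are nonincreasing, and at $S=\mathcal N$ they equal $1/2$ and $0$. Adding $h$ only lowers the no-purchase probability. Hence $\pi$ is a regular choice model.

Replacing $\sigma$ by $s$ gives a Markov chain model. It starts at $h$ with probability $1/2$ and at each ordinary product with probability $1/(2M)$. It moves from $j$ to $h$ if $s_j=1$, and all other transitions go to $0$. The error for $h$ is at most $\varepsilon/4\le\varepsilon\hat\pi(h,S)$, so $\pi$ is $\varepsilon$-Markov.

If $h\in S$, then $R(S)=3/4-\sigma(S)/(4M)$. Offering $h$ and all products with negative sign shows that $\mathsf{OPT}\ge3/4+1/16$. For a fixed $S$, Hoeffding's inequality gives $\Pr(\sigma(S)\ne0)\le2e^{-\varepsilon^2M/2}$. Run the algorithm on the model with $\sigma\equiv0$. With probability at least $1/2$, the true $\sigma$ vanishes on all its queries and on its output. In that event the run on $\pi$ is identical and earns at most $3/4$. ∎

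## 5. Constrained Assortment Optimization

The defect also controls constrained problems, so Theorems 4.1 and 4.2 apply to them. We assume exact queries in this section. Let $\mathsf{OPT}_k$ be the optimal revenue with at most $k\ge1$ products. We combine the clock with an admission threshold, an idea used for exact Markov chains by Désir et al. (2020).

**Theorem 5.1.** *For every random utility model and every $\eta\in(0,1)$, one can find with $O(n^2/\eta)$ queries an assortment $S$ with $|S|\le k$ and*
$$R(S)\ge\tfrac12\mathsf{OPT}_k-2\Delta(\pi)-\eta .$$

*Proof.* Fix $\tau\ge0$ and modify Algorithm 1 as follows. When product $i$ is due to enter at time $t_i$, admit it if $|S|<k$ and $(1-t_i)m_i(S)\ge\tau/k$. Otherwise discard it permanently. Define $V$ as before. Equality still holds in (3.2) for $T=S^{\rm out}$, so $R(S^{\rm out})\ge V-\Delta$.

Each admission contributes $(1-t_i)m_i(S)$ to $V$. If $k$ products are admitted, then $V\ge\tau$.

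Otherwise, every discarded product failed the threshold test. Let $|T|\le k$, and let $T_t$ consist of the products of $T$ discarded by time $t$. Inequality (3.2) remains valid with the sum restricted to $T\setminus T_t$. For $U=T\cup S_t$ and $i\in T_t$, we have $\pi(i,U)\theta_i(S_t)\le m_i(S_t)$. The argument of (3.3) therefore gives
$$R(T)\le V+\Delta+\sum_{i\in T\text{ discarded}}\int_{t_i}^1m_i(S_t)\,dt\le V+\Delta+\tau .$$
The last step holds because $m_i(S)=\Pr(i\in L,\ L\cap S=\emptyset)$ is nonincreasing in $S$.

In both cases $V\ge\min\{\tau,\mathsf{OPT}_k-\Delta-\tau\}$. Try all multiples of $\eta$ in $[0,1]$ as $\tau$, and return the best assortment. One of these values lies in $[\mathsf{OPT}_k/2-\eta,\mathsf{OPT}_k/2]$. ∎

In network revenue management, product $j$ uses $a_{lj}\ge0$ units of resource $l$, whose capacity per customer is $b_l\ge0$. The choice-based linear program is
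$$\max\Big\{\sum_Sx_SR(S):\ \sum_Sx_S\sum_{j\in S}a_{lj}\pi(j,S)\le b_l\ \ \forall l,\quad\sum_Sx_S=1,\quad x\ge0\Big\}.$$

**Corollary 5.1.** *For every regular model, column generation with Algorithm 1 as the pricing routine terminates with a feasible solution within $2\Delta(\pi)$ of optimal.*

*Proof.* Start with the column $\emptyset$. Let $(\mu,\gamma)$, with $\mu\ge0$, be an optimal dual solution of the restricted program. Run Algorithm 1 with revenues $r_j-\sum_l\mu_la_{lj}\le1$, and add the returned column if its adjusted revenue exceeds $\gamma$. Every added column is new, so the procedure terminates. At termination, Theorem 3.1 shows that $(\mu,\gamma+2\Delta(\pi))$ is feasible for the full dual. The claim follows from duality. ∎

## 6. Concluding Remarks

A Markov chain approximation need not be identified in order to be useful. If the true model is a random utility model, the existence of an accurate chain is enough for a simple recalibration procedure to be nearly optimal, however many products there are. The unavoidable loss is of order $\varepsilon\log^2(1/\varepsilon)$. We have not optimized the constants, and the explicit bound is informative only for small $\varepsilon$.

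Three questions remain open. First, Corollary 4.1 depends on the ratio of the largest to the smallest revenue, and we do not know whether an efficient algorithm can avoid this. Second, our total variation bound depends on the lengths of the true lists, so it does not cover a small fraction of customers with arbitrary long lists. Third, the algorithm returns a decision for given revenues. It would be valuable to compute a single chain that predicts choices on all assortments with a comparable dimension-free guarantee.

## Appendix A: Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Let $0=t_0<t_1<\dots<t_d=1$ be the extremal points of $T_d(1-2t)$ on $[0,1]$, so that $T_d(1-2t_j)=(-1)^j$. Let $\mathcal Df$ be the derivative at 0 of the polynomial of degree at most $d$ that interpolates $f$ at these points.

By Lagrange's formula, $\mathcal Df=\sum_{j=0}^d\gamma_jf(t_j)$, where
$$\gamma_0=-\sum_{l\ge1}\frac1{t_l},\qquad\gamma_j=\frac{\prod_{l\ne0,j}(-t_l)}{\prod_{l\ne j}(t_j-t_l)}\quad(j\ge1).$$
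Thus $\gamma_j$ has sign $(-1)^{j-1}$. The rule is exact for $T_d(1-2t)$, whose derivative at 0 is $-2d^2$. Hence $\sum_j|\gamma_j|=2d^2$, which is the stated bound on $\mathcal D$.

For smooth $f$, the standard remainder formula for the derivative at an interpolation node gives a point $\xi\in[0,1]$ with
$$f'(0)-\mathcal Df=(-1)^d\,\frac{f^{(d+1)}(\xi)}{(d+1)!}\prod_{j=1}^dt_j . \tag{A.1}$$
The points $t_1,\dots,t_{d-1}$ are the roots of $T_d'(1-2t)$. This polynomial has constant term $d^2$ and leading coefficient of absolute value $d\,4^{d-1}$. So $\prod_{j=1}^dt_j=4d\,4^{-d}$.

For a fixed set $B$, let
$$f_B(t)=\Pr(A_t\cap B\ne\emptyset)=1-\prod_{i\in B}(1-ty_i).$$
For $t\in[0,1]$,
$$(-1)^d\,\frac{f_B^{(d+1)}(t)}{(d+1)!}=\sum_{J\subseteq B,\,|J|=d+1}\ \prod_{i\in J}y_i\prod_{i\in B\setminus J}(1-ty_i)\ \in\ [0,e_{d+1}(B)].$$
By (A.1),
$$0\le f_B'(0)-\mathcal Df_B\le4d\,4^{-d}\,e_{d+1}(B). \tag{A.2}$$

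A customer offered $S\cup A_t$ buys from $A_t$ exactly when $A_t$ meets her set $B$. The sale is new exactly when, in addition, $L\cap S=\emptyset$. Therefore
$$\psi=\mathbb E\,f_B,\qquad\varphi=P(S)+\mathbb E\big[\mathbf 1\{L\cap S=\emptyset\}\,f_B\big].$$
The formulas for $\psi'(0)$ and $\varphi'(0)$ follow from $f_B'(0)=\sum_{i\in B}y_i$, $q_i(S)=\Pr(i\in B)$ and $m_i(S)=\Pr(i\in B,\ L\cap S=\emptyset)$. Since $\mathcal D$ is linear and vanishes on constants, taking expectations in (A.2), with and without the indicator, proves (4.1). ∎

*Proof of Lemma 4.2.* Let $A=U\setminus S$, and write $x_i=\hat\pi(i,U)$ and $\hat q_i=\hat q_i(S)$ for $i\in A$. Regularity gives $x_i\le\hat q_i$. Hence $y_i\in[0,1]$ and $x_i=y_i\hat q_i$, also when $\hat q_i=0$.

For $i,j\in A$, let $G_{ij}$ be the probability that the chain started at $i$ visits $j$ before $S+0$, with $G_{ii}=1$. Conditioning on the first state of $U$ that is visited gives $\hat q_j=\sum_{i\in A}x_iG_{ij}$. Multiplying by $y_j$, we obtain
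$$\sum_{i\in A}x_iG_{ij}\,y_j=x_j\qquad(j\in A). \tag{A.3}$$

Suppose that distinct products $i_1,\dots,i_p\in A$ belong to $B$ and appear on the list in this order. Then the chain visits them successively before it reaches $S+0$. By the strong Markov property, this has probability at most $\hat q_{i_1}G_{i_1i_2}\cdots G_{i_{p-1}i_p}$. Multiply by $y_{i_1}\cdots y_{i_p}$ and sum. Allowing repeated indices only increases the sum, so
$$\hat{\mathbb E}\,e_p(B)\le\sum_{i_1,\dots,i_p\in A}x_{i_1}\,(G_{i_1i_2}y_{i_2})\cdots(G_{i_{p-1}i_p}y_{i_p})=\sum_{i\in A}x_i\le1 .$$
The equality follows from $p-1$ applications of (A.3). ∎
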